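\documentclass[reprint,amsmath,amssymb,aps]{revtex4-2}

\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Optimal Learning of Equivariant Quantum Systems\\ from a Single Copy of a Ground State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One ground state of a disordered periodic system carries information about its entire gapped phase. For interactions decaying as $r^{-\alpha}$ on $n$ qubits in $D$ dimensions, the known bound on the prediction error requires $\alpha>2D$ and decreases as a small power of $1/\log n$. We prove that the error can be made polynomially small for every $\alpha>D$. When the ground state is unique, it suffices to measure each qubit of one copy once. For two-body interactions that are unknown functions of $q$ parameters each, the root-mean-square error is $n^{-\min\{1/(2+q),\,1/2-D/(4\alpha)\}}$ up to logarithms, and we show that no procedure achieves a better exponent. The results are information-theoretic.
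\end{abstract}

\maketitle

\section{Introduction}

Ground states of many-body systems are expensive to compute and to prepare. When a Hamiltonian $H(x)$ depends on many parameters, one would therefore like to study a few values of $x$ and infer the properties of the rest. How little data suffices?

Huang \emph{et al.}\ \cite{huang22} proved that such inference is possible within a gapped phase. For short-range interactions, later work reduced the number of training states to $2^{\operatorname{polylog}(1/\epsilon)}$ for error $\epsilon$, with at most a logarithmic dependence on the number $n$ of qubits \cite{lewis,onorati,wanner}. Polynomial dependence on $1/\epsilon$ was obtained for a bounded number of parameters \cite{che}. \v{S}m\'id and Bondesan \cite{longrange} treated power-law interactions with exponent $\alpha>2D$ at a cost exponential in a power of $1/\epsilon$, and left $\alpha\le 2D$ open. They also showed that symmetry reduces the number of samples; see also \cite{chinzei}.

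In \cite{source}, the same authors observed that the translates of one ground state of a periodic disordered system can serve as a training set. They obtained
\begin{equation}\label{eq:old}
\epsilon\le\begin{cases}
2^{-c(\log n)^{1/d}} & \text{short range},\\
C\left(\frac{\log\log n}{\log n}\right)^{1/\omega} & \text{power law, }\alpha>2D,
\end{cases}
\end{equation}
for constants $d$ and $\omega$. Their input consists of expectation values, or of a classical shadow built from many copies of the state.

In this Letter we prove polynomial decay of the error for all $\alpha>D$, under the same gap assumption. For unique ground states we use only one physical copy, and we determine the optimal exponent for all two-body power laws and for all short-range interactions. The price is computational: unlike the algorithm of \cite{source}, our estimator is not claimed to be efficient.

The main step is to count the functions $x\mapsto\Tr(O\rho(x))$ that gapped families can produce at a given resolution. Counting Hamiltonians is not enough, because two nearby gapped families need not be joined by a gapped path. This separates our problem from covering one given gapped family \cite{certify}, and from truncation bounds that assume a gap while the interaction tail is removed \cite{li}. We show instead that each function can be recovered from a short classical description and a small piece of one ground state.

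Several ideas come from earlier work. Metric entropy was used to learn classical Ising models from one sample in \cite{dagan}. We replace a quantum state by classical bits using Aaronson's postselection argument \cite{aaronson}. We read expectation values from a state with an energy filter, as in \cite{chenking}, and control accumulated errors by the forward--backward martingale decomposition \cite{lyons,npss}. Our analysis of the measurement noise combines Markov chains built from gapped Hamiltonians \cite{bravyi} with Davies' method for heat kernels \cite{davies}.

\section{The algorithm}

The qubits occupy $V=\mathbb{Z}_L^D$, with $n=L^D\ge2$ and periodic maximum-norm distance $d(i,j)$. For $I\subseteq V$ put $s_I=1+\max_{i,j\in I}d(i,j)$. Fix $k\ge2$ and consider
\[
H(x)=\sum_{1\le|I|\le k}h_I(x_I),\qquad x_I\in[-1,1]^q,
\]
where $h_I$ is Hermitian, supported within $I$, continuously differentiable, and possibly zero. We make the assumptions of \cite{source,longrange}, with $\alpha>2D$ relaxed to $\alpha>D$.

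\emph{Decay.} The norms of $h_I$ and of its first partial derivatives are at most
\begin{equation}\label{eq:decay}
J_I=J\,s_I^{-\alpha-(|I|-2)D}.
\end{equation}
Finite-range and exponentially decaying interactions satisfy this for every $\alpha$, with a suitable $J$.

\emph{Equivariance.} Translation by $g\in V$ maps $h_I(\cdot)$ to $h_{I+g}(\cdot)$.

\emph{Gap.} For every $x$, there is a gap of at least $\gamma>0$ above the ground energy. We write $\rho(x)$ for the normalized ground-space projection.

Let $\cH_{\rm all}$ be the class of all these families. Let $\cH$ be the subclass with a unique ground state $\psi(x)$, and $\cH_{\rm pol}\subseteq\cH$ the subclass in which the $h_I$ are polynomials of degree at most a fixed positive integer. The learner knows the class but not the functions $h_I$.

For a Pauli string $O$ with support $\Omega$, $|\Omega|\le p$, the target is $f(x)=\Tr(O\rho(x))$. The error of a prediction $\hat f$ is
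\[
\epsilon=\|\hat f-f\|_{L^2}=\big(\E_x|\hat f(x)-f(x)|^2\big)^{1/2},
\]
with $x$ uniform. By the triangle inequality, a bound for all such $O$ extends to observables $\sum_O\beta_O(x)O$ with known coefficients and $\sum_O\sup_x|\beta_O(x)|=\mathcal O(1)$. Throughout, $C,c>0$ denote constants depending only on $D,k,p,q,\alpha,J,\gamma$ and the degree bound.

The learner receives one uniform $x_0$ and one copy of $\rho(x_0)$. Put $(g\cdot x)_I=x_{I+g}$. By equivariance, the translate of $O$ by $g$ has expectation $f(g\cdot x_0)$ in this state. The algorithm has three steps.
\begin{enumerate}
\item Measure each qubit in an independent uniformly random Pauli basis. Let $\chi_i$ be the eigenvector observed at site $i$.
\item Form the one-shot shadow estimates \cite{shadows}
\[
y_g=\prod_{i\in\Omega}3\langle\chi_{i+g}|O_i|\chi_{i+g}\rangle ,
\]
where $O_i$ is the factor of $O$ at $i$. Given $x_0$, the mean of $y_g$ is $f(g\cdot x_0)$.
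\item Among the target functions arising from the class, fix in advance a maximal set $\cN$ with pairwise $L^2$ distances greater than $\Delta$. Return a function $\hat f\in\cN$ minimizing $\sum_g(y_g-\hat f(g\cdot x_0))^2$.
\end{enumerate}
One measurement record serves for every $O$. The inputs $g\cdot x_0$ are permutations of one another and the labels come from one entangled state, so we do not treat either as independent.

\section{Error bounds and complexity}

Define
\begin{equation}\label{eq:kappa}
\kappa_0=\frac{2(k-1)D}{2\alpha-D},\quad
\kappa=\begin{cases}\max\{q,\kappa_0\}&\text{for }\cH,\\ \kappa_0&\text{for }\cH_{\rm pol}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\alpha>D$ and $\Delta=n^{-1/(2+\kappa)}$. For every family in $\cH$ or $\cH_{\rm pol}$, with probability at least $1-1/n$ over $x_0$ and the measurement of a single copy,
\begin{equation}\label{eq:main}
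\epsilon\le C(\log n)^C\,n^{-1/(2+\kappa)}
\end{equation}
simultaneously for all Pauli strings of weight at most $p$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $J\ge\gamma$, let $n$ be sufficiently large, and let $1\le T\le n$. There is a single-qubit $O$ such that any procedure given $x_0$ and $T$ copies of $\rho(x_0)$, with arbitrary joint measurements, satisfies
\begin{align*}
\sup_{\cH}\E\,\epsilon^2&\ge c\,(nT)^{-2/(2+q)},\\
\sup_{\cH_{\rm pol}}\E\,\epsilon^2&\ge c\,(nT)^{-1+D/(2\alpha)}.
\end{align*}
The first bound already holds for single-site interactions.
\end{theorem}

For $k=2$ we have $1/(2+\kappa_0)=1/2-D/(4\alpha)$. Since $\cH_{\rm pol}\subseteq\cH$, the optimal single-copy error on $\cH$ is, up to logarithms,
\begin{equation}\label{eq:sharp}
n^{-\min\left\{\frac1{2+q},\ \frac12-\frac D{4\alpha}\right\}}\qquad\text{for every }\alpha>D.
\end{equation}
On $\cH_{\rm pol}$ only the second entry of the minimum remains. The first entry is the cost of learning how one interaction depends on its parameters, and the second is the cost of learning the many weak couplings in the tail. The exponent in \eqref{eq:main} is also optimal on $\cH$ for every $k$ when $\kappa_0\le q$, which includes short-range and exponentially decaying interactions.

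For a single copy, uniqueness cannot simply be dropped. The ground-space mixture of a classical ferromagnet has zero magnetization, but with probability $1/2$ it produces the same state as the ferromagnet in a field. Given expectation values, as in \cite{source}, we can allow degeneracy.

\begin{theorem}\label{thm:deg}
Let $\alpha>D$. There is a finite $\kappa'=\kappa'(D,k,q,\alpha)$ such that Theorem~\ref{thm:main} holds on $\cH_{\rm all}$, with $\kappa'$ in place of $\kappa$, if the labels are $y_g=f(g\cdot x_0)$.
\end{theorem}

The upper bounds follow from two propositions, proved in Appendices \ref{app:entropy} and \ref{app:error} from the estimates in Appendix \ref{app:local}. Theorem~\ref{thm:lower} is proved in Appendix \ref{app:lower}.

\begin{proposition}\label{prop:entropy}
For $0<\Delta<1$ and all $n$, any set $\cN$ of target functions with pairwise distances greater than $\Delta$ satisfies
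\[
\log|\cN|\le C\Delta^{-\kappa}\log^C(e/\Delta).
\]
Here $\kappa$ is given by \eqref{eq:kappa}, or is $\kappa'$ for $\cH_{\rm all}$.
\end{proposition}

\begin{proposition}\label{prop:error}
In the settings of Theorems \ref{thm:main} and \ref{thm:deg}, for each $O$ and any $\Delta\in(0,1)$, with probability at least $1-4n^{-p-2}$,
\[
\epsilon\le C\Delta+C\sqrt{\frac{(\log|\cN|+\log n)\log n}{n}}.
\]
\end{proposition}

Substituting $\Delta=n^{-1/(2+\kappa)}$ and taking a union bound over at most $(4n)^p$ strings proves Theorems \ref{thm:main} and \ref{thm:deg} for large $n$. Bounded $n$ is absorbed into $C$.

The experiment consists of one state preparation and $n$ single-qubit measurements. The classical step searches through $\cN$, and we have no polynomial-time method for constructing or searching this set.

\section{Examples}

We illustrate the rates on standard disordered models, assuming in each case a unique ground state with a uniform gap over the chosen parameter range.

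Nearest-neighbor Heisenberg and Ising models are linear in their couplings and belong to $\cH_{\rm pol}$ for every $\alpha$. One copy thus gives $\epsilon=\mathcal O(n^{-1/2+\eta})$ for every fixed $\eta>0$, in any dimension.

Next consider
\[
H(x)=\sum_{\{i,j\}}\frac{1+x_{ij}}{d(i,j)^\alpha}Z_iZ_j+\sum_i(h+x_i)X_i .
\]
For $D=1$ and $\alpha=3$, the exponent in \eqref{eq:old} is $\omega\approx10.41$ \cite{source}, whereas Theorem~\ref{thm:main} gives $n^{-5/12}$ up to logarithms. For dipolar interactions in the plane, $D=2$ and $\alpha=3$, the bound \eqref{eq:old} does not apply, and we obtain $n^{-1/3}$ up to logarithms. The learner need not know the Ising form or the actual profile of the couplings.

\section{Conclusion}

A single measurement record of a unique ground state determines few-body properties across a gapped equivariant family with polynomially small average error, for every summable power law. For two-body interactions the optimal exponent is given by \eqref{eq:sharp}. We have not determined the optimal exponent for degenerate ground states, for exact labels, or for $k\ge3$ when the tail dominates. It also remains open whether an efficient algorithm attains these rates.

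\onecolumngrid
\appendix

\section{Locality estimates}\label{app:local}

Let $F_{ij}=(1+d(i,j))^{-\alpha}$. This matrix has bounded row sums, and its matrix square satisfies $F^2\le CF$ entrywise. Among sets with $|I|=l$ and $s_I\le s$, at most $Cs^{(l-1)D}$ contain one given site and at most $Cs^{(l-2)D}$ contain two given sites. Summation over dyadic $s$ gives
\begin{equation}\label{eq:sums}
\sum_{I\ni i,j}J_I\le CF_{ij},\qquad
\sum_{I\ni i,j:\ s_I>R}J_I\le C\min\{R^{-\alpha},F_{ij}\},
\end{equation}
where the first bound allows $i=j$ and the second requires $i\neq j$. As a vector in $j$, $\min\{R^{-\alpha},F_{ij}\}$ has $\ell_1$ norm at most $CR^{D-\alpha}$ and $\ell_2$ norm at most $CR^{D/2-\alpha}$. In particular,
\begin{equation}\label{eq:tails}
\sum_{I\ni i:\ s_I>R}J_I\le CR^{D-\alpha},\qquad \sum_{I\ni i:\ s_I>R}J_I^2\le CR^{D-2\alpha}.
\end{equation}

With $\sigma,\sigma'$ ranging over the three Pauli matrices, define
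\[
a_i(A)=\max_\sigma\|[\sigma_i,A]\|,\qquad a_{ij}(A)=\max_{\sigma,\sigma'}\|[\sigma_i,[\sigma'_j,A]]\|=a_{ji}(A).
\]
Let $\cT_S$ be the average over conjugations by Pauli strings on $S$, that is, the normalized partial trace. It is a contraction, it commutes with every map $[\sigma_i,\cdot\,]$, and $[\sigma_i,\cT_SA]=0$ for $i\in S$. Telescoping over sites gives
\begin{equation}\label{eq:twirl}
\|A-\cT_SA\|\le\sum_{i\in S}a_i(A),\qquad
\|[h,A]\|\le2\|h\|\sum_{i\in S}a_i(A)\quad\text{if $h$ is supported in $S$}.
\end{equation}

The usual long-range Lieb--Robinson bound \cite{hk} grows exponentially in time. We need slower growth, for double commutators as well. The doubling step below is analogous to self-bounding arguments in long-range first-passage percolation \cite{fpp}.

\begin{lemma}\label{lem:lr}
Let $H=\sum_Ih_I$ with $\|h_I\|\le CJ_I$, and let $\tau_t(A)=e^{itH}Ae^{-itH}$. Put $\beta=\log_2(1+D/\alpha)<1$ and $\Lambda_t=\exp(C(1+|t|)^\beta)$. If $\|A\|\le1$ and $A$ is supported on a set $S_A$ of at most $\max\{k,p\}$ sites, then
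\[
a_i(\tau_tA)\le\Lambda_t\sum_{j\in S_A}F_{ij},\qquad \sum_{i,j}a_{ij}(\tau_tA)\le\Lambda_t .
\]
If all nonzero terms have $s_I\le R$, then also $\sum_{i:\,d(i,S_A)\ge mR}a_i(\tau_tA)\le Ce^{C|t|-m}$ for integers $m\ge0$.
\end{lemma}

\begin{proof}
Say that nonnegative kernels $(M,\Gamma)$ control $\tau_t$ if, for every operator $A$,
\[
a_i(\tau_tA)\le\sum_lM_{il}a_l(A),\qquad
a_{ij}(\tau_tA)\le\sum_{l,l'}M_{il}M_{jl'}a_{ll'}(A)+\sum_l\Gamma_{ij,l}\,a_l(A).
\]
Write $\|\Gamma\|=\max_l\sum_{i,j}\Gamma_{ij,l}$. It suffices to consider $t\ge0$.

\emph{Short times.} Differentiate the single and double commutators of $\tau_tA$ and apply the Jacobi identity. The term $i[H,\cdot\,]$ preserves norms, and \eqref{eq:twirl} bounds the other terms. Abbreviating $a(t)=a(\tau_tA)$, we get
\begin{align*}
a_i(t)&\le a_i(0)+\int_0^t\sum_lK_{il}a_l(s)\,ds,\\
a_{ij}(t)&\le a_{ij}(0)+\int_0^t\sum_l\big(K_{il}a_{lj}(s)+K_{jl}a_{il}(s)+K'_{ij,l}a_l(s)\big)ds,
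\end{align*}
where $K_{il}=4\sum_{I\ni i,l}\|h_I\|\le CF_{il}$ and $K'_{ij,l}=8\sum_{I\ni i,j,l}\|h_I\|$, so that $\|K'\|\le C$. By iteration, $\tau_t$ is controlled by $M=e^{tK}$ and $\Gamma=\int_0^t(e^{(t-s)K})^{\otimes2}K'e^{sK}ds$. For $t\le1$ we have $M\le CF$ and $\|\Gamma\|\le C$. The finite-range claim follows from the series for $e^{tK}$, since only powers $m'\ge m$ contribute and $\sum_{m'\ge m}(Ct)^{m'}/m'!\le e^{eCt-m}$.

\emph{Truncation.} If $(M,\Gamma)$ controls $\tau_t$, so does $(M',\Gamma)$ with $M'_{il}=2\min\{1,M_{il}\}$. To see this, fix $i,j$ and let $S=\{l:M_{il}>1\}$, $S'=\{l:M_{jl}>1\}$. Splitting $A=\cT_SA+(1-\cT_S)A$ gives
\[
a_i(\tau_tA)\le\sum_{l\notin S}M_{il}a_l(A)+2\sum_{l\in S}a_l(A).
\]
For the double commutator, split $A$ into four pieces:
\begin{align*}
a_{ij}\big(\tau_t\cT_S\cT_{S'}A\big)&\le\sum_{l\notin S,\,l'\notin S'}M_{il}M_{jl'}a_{ll'}(A)+\sum_l\Gamma_{ij,l}a_l(A),\\
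a_{ij}\big(\tau_t(1-\cT_S)\cT_{S'}A\big)&\le2a_j\big(\tau_t(1-\cT_S)\cT_{S'}A\big)\le2\sum_{l\in S,\,l'\notin S'}M_{jl'}a_{ll'}(A),\\
a_{ij}\big(\tau_t(1-\cT_S)(1-\cT_{S'})A\big)&\le4\|(1-\cT_S)(1-\cT_{S'})A\|\le4\sum_{l\in S,\,l'\in S'}a_{ll'}(A).
\end{align*}
The remaining piece is symmetric to the second. Adding the four bounds proves the claim.

\emph{Doubling.} Suppose $(\Lambda F,\Gamma)$ controls $\tau_t$, with $\Lambda\ge2$. The row sums of $M'=2\min\{1,\Lambda F\}$ are at most $C\Lambda^{D/\alpha}$. Every $l$ is at distance at least $d(i,j)/2$ from $i$ or from $j$, so $M'^2\le C\Lambda^{1+D/\alpha}F$. By composition, $\tau_{2t}$ is controlled by $M'^2$ and $(M'\otimes M')\Gamma+\Gamma M'$, and the latter has norm at most $C\Lambda^2\|\Gamma\|$. After $m$ doublings of a time at most one, $\log\Lambda$ and $\log\|\Gamma\|$ are therefore at most $C(1+D/\alpha)^m=C2^{m\beta}$. This proves the lemma.
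\end{proof}

We use the spectral flow \cite{hw} in the form of \cite[Lemmas 2.3 and 2.6, Corollary 2.8]{bmns}. There are real functions $w,W$, bounded in modulus by $C\exp(-c|t|/\log^2(2+|t|))$, for which the maps
\[
\Phi^u_H(A)=\int_{\mathbb R}u(t)\,e^{itH}Ae^{-itH}dt,\qquad u\in\{w,W\},
\]
have the following properties. If $H$ has a unique ground state $\psi$ and gap at least $\gamma/2$, then
\begin{equation}\label{eq:filter}
\Phi^w_H(A)\psi=\langle\psi|A|\psi\rangle\,\psi ,
\end{equation}
because $w$ has integral one and its Fourier transform vanishes outside $(-\gamma/2,\gamma/2)$. If a band at the bottom of the spectrum of $H(s)$ stays separated from the rest by $\gamma/2$, the unitary solving $\dot U=i\Phi^W_{H(s)}(\dot H(s))U$, $U(0)=1$, transports its spectral projection.

Since $\beta<1$, we have $\int|u(t)|(1+|t|)\Lambda_t\,dt\le C$. Suppose only the term $h_I$ varies along a gapped path. Lemma~\ref{lem:lr} and \eqref{eq:twirl} then give the response bound
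\begin{equation}\label{eq:response}
\Big|\frac{d}{ds}\Tr(A\rho)\Big|\le\int|W(t)|\,\|[\dot h_I,\tau_{-t}A]\|\,dt\le C\|A\|\|\dot h_I\|\sum_{i\in I,\,j\in S_A}F_{ij}.
\end{equation}
See \cite{wang} for earlier power-law response bounds.

Finally, we need a weighted form of the known tradeoff between gap and fluctuations \cite{kaav}. Let $\Xi=\sum_S\xi_S$ be Hermitian, with $\xi_S$ supported in $S$ and $|S|\le k$, and put $b_j=\sum_{S\ni j}\|\xi_S\|$. For a unique ground state with gap at least $\gamma/2$,
\begin{equation}\label{eq:variance}
\|(\Xi-\langle\Xi\rangle)\psi\|^2\le\gamma^{-1}\langle[\Xi,[H,\Xi]]\rangle
\le C\sum_IJ_I\Big(\sum_{j\in I}b_j\Big)^2+C\sum_S\|\xi_S\|\sum_{j\in S}b_j\le C\|b\|_2^2 .
\end{equation}
Here we used that $[\xi_{S'},[h_I,\xi_S]]$ vanishes unless $I$ meets $S$ and $S'$ meets $I\cup S$.

\section{Entropy bound derivation}\label{app:entropy}

Let $\delta>0$ be smaller than a suitable constant, and put $\ell=\lceil\log(1/\delta)\rceil$ and $r=\ell^2$. We write $A\lesssim A'$ for $A\le\ell^CA'$, and call a probability \emph{negligible} if it is at most $e^{-c\ell^2}$. For a random vector let $\|Z\|_*=(\E\|Z\|^{2r})^{1/(2r)}$. By Markov's inequality, $\|Z\|\le e\|Z\|_*$ except with negligible probability.

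We use McDiarmid's inequality \cite{blm} in the following form. If a function of independent variables changes by at most $c_I$ when $x_I$ changes, its deviation from its mean has $*$-norm at most $C\sqrt r\,(\sum_Ic_I^2)^{1/2}$.

We shall prove that every $\ell^C\delta$-separated set of target functions has logarithmic size $\lesssim\delta^{-\kappa}$. Taking $\delta$ to be $\Delta$ divided by a sufficiently large constant and a sufficiently large power of $\log(e/\Delta)$ gives Proposition~\ref{prop:entropy}. We first treat $\cH$.

\subsection{Functions encoded in few qubits}

The postselection in the next proof is that of \cite[Theorem 3.4]{aaronson}.

\begin{lemma}\label{lem:compress}
Let $\mathcal F$ be a set of functions with values in $[-1,1]$, and let $\delta\le\delta_1\le1$. Let $(\theta,x,Y)$ be a random triple in which $x$ is uniform and independent of $\theta$, and $Y$ is an observable on $M\le\delta^{-C}$ qubits. Suppose that for each $f\in\mathcal F$ there is a state $\varrho_f(\theta)$ in which the outcome of $Y$ lies within $\delta_1$ of $f(x)$, except with negligible total probability. Then any subset of $\mathcal F$ with pairwise distances greater than $20\delta_1$ has logarithmic size at most $CM\ell$.
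\end{lemma}

\begin{proof}
Consider $K$ such functions. We may assume $\log K\le M/\delta$, since the conclusion for subsets of this size excludes larger ones. Draw $\theta$, and then $Q=\lceil M\delta^{-4}\rceil$ conditionally independent pairs $(x_j,Y_j)$. The $x_j$ are independent and uniform.

Two of the functions differ by more than $10\delta_1$ on a set of measure at least $(400-100)\delta_1^2/4\ge\delta^2$. So, except with probability $K^2e^{-Q\delta^2}<1/10$, every pair differs by more than $10\delta_1$ at some $x_j$. Call $f$ good if each $Y_j$ fails in $\varrho_f(\theta)$ with probability at most $(100M)^{-2}$. By Markov's inequality and a union bound, each $f$ is good with probability at least $9/10$. We can thus fix a realization in which all pairs are separated and at least $K/2$ functions are good.

For a good $f$, round $f(x_j)$ to the nearest multiple $v_j$ of $\delta_1$. Let $\Pi_j$ be the spectral projection of $Y_j$ onto $[v_j-2\delta_1,v_j+2\delta_1]$. Start from the maximally mixed state and, as long as some $\Pi_j$ has probability less than $2/3$, postselect on it. If $\chi$ purifies $\varrho_f(\theta)$ and $t\le10M$, then
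\[
\|\Pi_{j_t}\cdots\Pi_{j_1}\chi-\chi\|\le\sum_{a\le t}\|(1-\Pi_{j_a})\chi\|\le1/10 .
\]
The maximally mixed state dominates $2^{-M}\varrho_f(\theta)$. The probability of the first $t$ postselections therefore lies between $0.81\cdot2^{-M}$ and $(2/3)^t$, so the process stops before step $10M$.

The list of pairs $(j,v_j)$ that were used determines the final state. In that state the median of every $Y_j$ is within $3\delta_1$ of $f(x_j)$. Distinct good functions thus have distinct lists, and $K/2\le(CQ/\delta)^{10M}$.
\end{proof}

\subsection{A short description of the Hamiltonian}

Put $R=\lceil\delta^{-2/(2\alpha-D)}\rceil$. Then
\begin{equation}\label{eq:R}
R^{D/2-\alpha}\le\delta,\qquad R^D\delta^2\le C\delta^{4(\alpha-D)/(2\alpha-D)},
\end{equation}
and the last exponent is positive because $\alpha>D$. Call $I$ \emph{near} if $s_I\le R$, and \emph{far} otherwise.

For near $I$, divide $[-1,1]^q$ into $m_I^q$ equal cubic cells, where $m_I=\lceil s_I^{D/2-\alpha}/\delta\rceil$. Let $\bar h_I(x_I)$ be the average of $h_I$ over the cell containing $x_I$. Round its Pauli coefficients to multiples of $4^{-k}\delta J_I$ to obtain $\tilde h_I$. With $\nu_I=J_I/m_I$ we have
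\[
\|\bar h_I-\tilde h_I\|\le\delta J_I\le C\nu_I,\qquad \|h_I-\bar h_I\|\le C\nu_I\le C\delta .
\]
Counting sets by dyadic diameter gives
\begin{equation}\label{eq:nu}
\sum_{\text{near }I\ni i}\nu_I^2\lesssim\delta^2,\qquad
\sum_{\text{near }I\ni i}m_I^q\le C\sum_{s\le 2R\text{ dyadic}}s^{(k-1)D}\Big(\frac{s^{D/2-\alpha}}\delta\Big)^q\lesssim\max\{\delta^{-q},R^{(k-1)D}\}\le C\delta^{-\kappa}.
\end{equation}
For the first bound, note that sets of size $l\ge2$ and diameter of order $s$ contribute at most $C\delta^2s^{-(l-2)D}$.

The far terms are summarized by three numbers. Define the field that they exert on site $i$, and its mean, by
\[
\Xi_{i\sigma}(x)=\sum_{\text{far }I\ni i}\tfrac12\Tr_i\big(\sigma_ih_I(x_I)\big),\qquad
\mu_\sigma=\E_x\langle\psi(x)|\Xi_{i\sigma}(x)|\psi(x)\rangle .
\]
By equivariance $\mu_\sigma$ does not depend on $i$, and $|\mu_\sigma|\le C$. Round it to a multiple $\tilde\mu_\sigma$ of $\delta$. The \emph{description} of the family consists of the $\tilde h_I$ and the $\tilde\mu_\sigma$. By equivariance and \eqref{eq:nu}, it takes $\lesssim\delta^{-\kappa}$ bits.

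Let $\cB$ consist of the near sets that contain a site within distance $R$ of $\Omega$. Let $B$ be the set of sites within distance $(\ell^3+3)R$ of $\Omega$, so that $|B|\lesssim R^D$. The description determines
\[
\tilde H(x)=\sum_{\text{near }I\subseteq B}\tilde h_I(x_I)+\sum_{i\in B,\,\sigma}\tilde\mu_\sigma\sigma_i .
\]
Lemma~\ref{lem:lr} applies to $\tilde H$. We never require $\tilde H$ to be gapped.

We also allow one term $I_0\in\cB$ to be \emph{frozen}. This means that $h_{I_0}(x_{I_0})$ is replaced by a fixed convex combination of $h_{I_0}(z)$ and $h_{I_0}(z')$, where $\|h_{I_0}(z)-h_{I_0}(z')\|\le\gamma/4$. In $\tilde H$ we use the same combination of $\tilde h_{I_0}(z)$ and $\tilde h_{I_0}(z')$. By Weyl's inequality, the frozen $H$ has a unique ground state and gap at least $\gamma/2$.

\begin{lemma}\label{lem:sur}
Let $A$ be a fixed operator supported on $\Omega$ or on a set in $\cB$. Let $x$ be uniform, and let $\psi$ be the ground state of $H=H(x)$, with or without a frozen term. For $u\in\{w,W\}$,
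\[
\big\|\big(\Phi^u_H(A)-\Phi^u_{\tilde H}(A)\big)\psi\big\|_*\lesssim\delta\|A\| .
\]
\end{lemma}

\begin{proof}
Let $\|A\|=1$ and $A_t=e^{it\tilde H}Ae^{-it\tilde H}$, which is supported in $B$. Since $\psi$ is an eigenvector of $H$, Duhamel's formula gives
\[
\|(e^{itH}Ae^{-itH}-A_t)\psi\|\le\Big|\int_0^t\|[H-\tilde H,A_{s}]\psi\|\,ds\Big| .
\]
Times $|t|>\ell^2$ contribute at most $\delta$ to the filtered difference. It therefore suffices to show that
\begin{equation}\label{eq:goal}
\|[H-\tilde H,A_t]\psi\|_*\lesssim\delta\Lambda_t\qquad(|t|\le\ell^2).
\end{equation}
Lemma~\ref{lem:lr} provides nonrandom bounds $\bar a_i\ge a_i(A_t)$ with $\sum_i\bar a_i\le C\Lambda_t$. We divide $H-\tilde H$ into three parts.

\emph{Rounding and boundary terms.} By \eqref{eq:twirl}, the differences $\bar h_I-\tilde h_I$ and $\mu_\sigma-\tilde\mu_\sigma$, and the frozen term, contribute at most $C\delta\Lambda_t$ in operator norm. A near set not contained in $B$ is at distance at least $\ell^3R$ from the support of $A$. By the last part of Lemma~\ref{lem:lr}, these sets together contribute at most $Ce^{C\ell^2-\ell^3}\le\delta$.

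\emph{Far terms.} Expand each far term in Pauli strings, and move the factors through $A_t$ one at a time using $\sigma_iA=[\sigma_i,A]+A\sigma_i$. The terms with exactly one commutator assemble into the fields $\Xi_{i\sigma}$, so that
\[
\Big[\sum_{\text{far }I}h_I-\sum_{i\in B,\sigma}\mu_\sigma\sigma_i,\ A_t\Big]=\sum_{i\in B,\sigma}[\sigma_i,A_t]\,(\Xi_{i\sigma}-\mu_\sigma)+\mathcal R .
\]
Each term of $\mathcal R$ contains nested commutators at two distinct sites. By \eqref{eq:sums} and Lemma~\ref{lem:lr},
\[
\|\mathcal R\|\le C\sum_{i\ne j}a_{ij}(A_t)\sum_{\text{far }I\ni i,j}J_I\le CR^{-\alpha}\Lambda_t\le C\delta\Lambda_t .
\]
It remains to check that $\|(\Xi_{i\sigma}-\mu_\sigma)\psi\|_*\lesssim\delta$. The site weights of $\Xi_{i\sigma}$ are at most $b_j=C\min\{R^{-\alpha},F_{ij}\}$, and $\|b\|_2\le C\delta$. Hence \eqref{eq:variance} gives $\|(\Xi_{i\sigma}-\langle\Xi_{i\sigma}\rangle)\psi\|\le C\delta$. Without freezing, \eqref{eq:response} shows that changing $x_I$ changes $\langle\Xi_{i\sigma}\rangle$ by at most
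\[
c_I=CJ_I\Big(\mathbf 1[I\text{ far},\ i\in I]+\sum_{l\in I}(Fb)_l\Big).
\]
By \eqref{eq:tails} and $\|Fb\|_2\le C\|b\|_2$, we have $\sum_Ic_I^2\le C\delta^2$. McDiarmid's inequality yields $\|\langle\Xi_{i\sigma}\rangle-\mu_\sigma\|_*\lesssim\delta$. The frozen Hamiltonian is reached by moving $x_{I_0}$ to $z$ and then interpolating linearly. By \eqref{eq:response}, this changes $\langle\Xi_{i\sigma}\rangle$ by at most $C\|Fb\|_\infty\le C\delta$.

\emph{Fluctuations within cells.} What is left is $\sum_IZ_I\psi$, where $Z_I=[h_I-\bar h_I,A_t]$ and $I\subseteq B$ runs over the unfrozen near sets. Condition on the cells of these parameters and on all other parameters. Then $A_t$ is fixed, and the $Z_I$ are independent with mean zero. Moreover $\|Z_I\|\le\zeta_I:=C\nu_I\sum_{i\in I}\bar a_i$, and \eqref{eq:nu} gives
\begin{equation}\label{eq:zeta}
\Big(\sum_I\zeta_I^2\Big)^{1/2}\lesssim\delta\Lambda_t,\qquad\sum_I\zeta_I\nu_I\lesssim\delta^2\Lambda_t .
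\end{equation}
The state $\rho=|\psi\rangle\langle\psi|$ depends on the same variables. To handle this, expand
\[
\E\Big\|\sum_IZ_I\psi\Big\|^{2r}=\sum_{I_1,\dots,I_{2r}}\E\Tr\big[(Z_{I_1}^\dagger Z_{I_2}\otimes\dots\otimes Z_{I_{2r-1}}^\dagger Z_{I_{2r}})\,\rho^{\otimes r}\big].
\]
In a given summand, let $\mathcal S$ be the set of indices that occur exactly once, and let $m=|\mathcal S|\le2r$. Write $\E_I$ for the average of $x_I$ over its cell. Since $\E_IZ_I=0$, we may replace $\rho^{\otimes r}$ by $\prod_{I\in\mathcal S}(1-\E_I)\rho^{\otimes r}$.

Now $\rho^{\otimes r}$ is the ground-state projection of $r$ noninteracting copies of $H$. Write it as a resolvent integral over a circle of radius $\gamma/4$, and differentiate once in each $x_I$, $I\in\mathcal S$, in unit directions. Only first derivatives of the $h_I$ appear, and the operator norm of the result is at most $m!(Cr)^m\prod_{I\in\mathcal S}J_I$. Its rank is at most $2^m$, by the Leibniz rule applied to a rank-one projection. Integrating over segments within the cells, which have length at most $C/m_I$, gives
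\[
\Big\|\prod_{I\in\mathcal S}(1-\E_I)\rho^{\otimes r}\Big\|_1\le\prod_{I\in\mathcal S}Cr^2\nu_I .
\]
Group the summands by the partition of $\{1,\dots,2r\}$ into blocks of equal indices. There are at most $(2r)^{2r}$ partitions. After summing over its index, a singleton block contributes at most $Cr^2\sum_I\zeta_I\nu_I$, and a block of size $l\ge2$ contributes at most $(\sum_I\zeta_I^2)^{l/2}$. By \eqref{eq:zeta}, $\|\sum_IZ_I\psi\|_*\lesssim\delta\Lambda_t$, uniformly in the conditioning. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Moving the ground state through parameter space}

Suppose $x$ and $x'$ differ only in the coordinate $I\in\cB$. Divide the segment from $x_I$ to $x'_I$ into a fixed number of equal pieces, large enough that $h_I$ changes by at most $\gamma/4$ on each. Interpolate $h_I$ and $\tilde h_I$ linearly between the division points. This gives paths $H(s)$ and $\tilde H(s)$, $s\in[0,1]$, in which the term $I$ is frozen for each $s$. They satisfy $\|\dot H\|\le CJ_I$ and $\|\dot H-\dot{\tilde H}\|\le C\nu_I$.

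Let $U(x',x)$ be the propagator generated by $i\Phi^W_{\tilde H(s)}(\dot{\tilde H}(s))$. It acts on $B$ and is determined by the description. Reversing the path shows that $U(x,x')=U(x',x)^\dagger$. Comparison with the exact spectral flow gives
\[
\min_{\varphi}\|e^{i\varphi}U(x',x)\psi(x)-\psi(x')\|\le\int_0^1\big\|\big(\Phi^W_{H(s)}(\dot H)-\Phi^W_{\tilde H(s)}(\dot{\tilde H})\big)\psi(s)\big\|\,ds .
\]
Choose the vectors $\psi(x)$ measurably. Multiply each $U(x',x)$ by the phase that makes $\langle\psi(x')|U(x',x)|\psi(x)\rangle$ nonnegative, leaving it unchanged if this overlap is zero. This preserves the adjoint relation and attains the minimum above. Define
\[
e(x,x')=U(x,x')\psi(x')-\psi(x).
\]
Let $x$ be uniform and let $x'$ be obtained by resampling $x_I$. Conditioning on $x_I,x'_I$ and applying Lemma~\ref{lem:sur} to $A=\dot H$, we find
\begin{equation}\label{eq:step}
\|e(x,x')\|_*\lesssim\delta J_I+\nu_I\lesssim\nu_I .
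\end{equation}

Adding these errors over all $I\in\cB$ would lose too much when $\alpha$ is close to $D$. Along a reversible random path they add in squares. Let $x^0$ be uniform, and obtain $x^{s+1}$ from $x^s$ by resampling a uniformly chosen coordinate in $\cB$. Run this stationary reversible chain for $N=2\ell^3|\cB|$ steps, and put
\[
\cU_s=U(x^0,x^1)\cdots U(x^{s-1},x^s),\qquad\phi_s=\cU_s\psi(x^s).
\]

\begin{lemma}\label{lem:transport}
$\|\phi_N-\psi(x^0)\|_*^2\lesssim R^D\delta^2$.
\end{lemma}

\begin{proof}
We adapt the decomposition of \cite{lyons,npss}. Let $\bar e(x)=\E[e(x^0,x^1)\mid x^0=x]$. Since $\phi_{s\pm1}-\phi_s=\cU_se(x^s,x^{s\pm1})$,
\[
\phi_N-\phi_0=\sum_{s\text{ odd}}\cU_s\big(e(x^s,x^{s+1})-\bar e(x^s)\big)-\sum_{s\text{ odd}}\cU_s\big(e(x^s,x^{s-1})-\bar e(x^s)\big).
\]
The first sum is a sum of martingale differences. The second, multiplied by $\cU_N^\dagger$, is the first sum evaluated on the reversed chain, so their norms have the same distribution. Burkholder's inequality \cite{burkholder} states that Hilbert-space martingale differences $D_s$ satisfy $\|\sum_sD_s\|_*\le2r\|(\sum_s\|D_s\|^2)^{1/2}\|_*$. Therefore
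\[
\|\phi_N-\phi_0\|_*^2\lesssim\Big\|\sum_{s<N}\|e(x^s,x^{s+1})\|^2\Big\|_{L^r}+N\|\bar e(x^0)\|_*^2 .
\]
Let $N_I$ count the steps at which $I$ is chosen. Conditionally on the sequence of choices, \eqref{eq:step} and Minkowski's inequality bound the first term by $\ell^C\sum_IN_I\nu_I^2$. Each $N_I$ is binomial with mean $2\ell^3$, so $\|N_I\|_{L^r}\lesssim1$. For the second term, \eqref{eq:step} gives $\|\bar e(x^0)\|_*\lesssim|\cB|^{-1}\sum_{I\in\cB}\nu_I$. By Cauchy--Schwarz and \eqref{eq:nu}, both terms are $\lesssim\sum_{I\in\cB}\nu_I^2\lesssim R^D\delta^2$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:entropy}}

\emph{The class $\cH$.} Fix a description and consider all families that share it. Run the chain above and set $\theta=x^0$. Let $x$ agree with $x^N$ in the coordinates that were resampled, and give it fresh uniform values in all others. Then $x$ is uniform and independent of $\theta$.

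Since $|\cB|\le CR^{kD}$, every coordinate in $\cB$ is resampled except with negligible probability. By \eqref{eq:response}, changing $x_I$ changes $f$ by at most
\begin{equation}\label{eq:cI}
c_I=CJ_I\sum_{i\in I,\,j\in\Omega}F_{ij}.
\end{equation}
A set outside $\cB$ is either far or at distance more than $R$ from $\Omega$. Hence \eqref{eq:tails} gives $\sum_{I\notin\cB}c_I^2\le CR^{D-2\alpha}\le C\delta^2$. By McDiarmid's inequality, $|f(x)-f(x^N)|\lesssim\delta$ except with negligible probability.

Now consider the observable
\[
Y=\cU_N\,\Phi^w_{\tilde H(x^N)}(O)\,\cU_N^\dagger .
\]
It acts on $B$. The phases cancel in it, so it depends only on the description and the chain. By \eqref{eq:filter}, \eqref{eq:R} and Lemmas \ref{lem:sur} and \ref{lem:transport}, there is $\delta_1=\ell^C\delta$ such that, except with negligible probability,
\[
\|(Y-f(x))\phi_N\|\le\delta_1/10,\qquad\|\phi_N-\psi(x^0)\|\le1/10 .
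\]
In that case the outcome of $Y$ in $\psi(x^0)$ is farther than $\delta_1$ from $f(x)$ with probability at most $(1/10+1/10)^2$.

Let $\varrho_f(\theta)$ consist of $2\ell^2+1$ copies of the reduced state of $\psi(x^0)$ on $B$, and measure the median of the corresponding copies of $Y$. These copies occur only in the counting argument, and are not given to the learner. The failure probability is now negligible, so Lemma~\ref{lem:compress} applies with $M\lesssim R^D\le C\delta^{-\kappa}$. A $20\delta_1$-separated set thus has at most $\exp(\ell^C\delta^{-\kappa})$ members for each description. The number of descriptions obeys the same bound, which proves the claim.

\emph{The class $\cH_{\rm pol}$.} Take $\bar h_I=h_I$ and $\nu_I=\delta J_I$. Obtain $\tilde h_I$ by rounding the boundedly many polynomial coefficients so that $\|h_I-\tilde h_I\|\le\delta J_I$. There are no fluctuations within cells, and the description takes $\lesssim R^{(k-1)D}\le C\delta^{-\kappa_0}$ bits. The rest of the proof is unchanged.

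\emph{The class $\cH_{\rm all}$.} Here we use operator norms throughout. Put
\[
R_0=\lceil\delta^{-1/(\alpha-D)}\rceil,\qquad\eta=\delta R_0^{-D},\qquad R=\lceil\eta^{-1/(\alpha-D)}\rceil .
\]
Define $\cB$ using $R_0$ in place of $R$, and define near sets and $B$ using the new $R$. Let $x_\cB$ be $x$ with all coordinates outside $\cB$ set to zero. By \eqref{eq:cI} and \eqref{eq:tails}, $|f(x)-f(x_\cB)|\le CR_0^{D-\alpha}\le C\delta$.

As a description, take equivariant piecewise constant $\tilde h_I$ with $\|h_I-\tilde h_I\|\le\eta J_I$ for near $I$, and set $\tilde\mu_\sigma=0$. This takes $\lesssim R^{(k-1)D}\eta^{-q}$ bits. The near errors and the far terms have total strength at most $C\eta$ at each site. Duhamel's formula, \eqref{eq:twirl} and the boundary estimate in Lemma~\ref{lem:sur} give $\|\Phi^W_H(A)-\Phi^W_{\tilde H}(A)\|\le C\eta\|A\|$ for $A$ supported on a set in $\cB$.

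Along our piecewise linear paths the ground band may split, but it stays separated by $\gamma/2$. Each propagator $U(x',x)$, without phase adjustment, is thus within $C\eta J_I$ of a unitary that carries $\rho(x)$ to $\rho(x')$. Change the coordinates from $0$ to $x_\cB$ one at a time, and let $\cU$ be the product of the propagators. Since $\sum_{I\in\cB}J_I\le CR_0^D$,
\[
|\Tr(\rho(0)\,\cU^\dagger O\,\cU)-f(x)|\le C\delta\qquad\text{for every }x.
\]
Average $\cU^\dagger O\,\cU$ over $\lceil\ell^2\delta^{-2}\rceil$ copies of the reduced state of $\rho(0)$ on $B$. By Hoeffding's inequality, Lemma~\ref{lem:compress} applies with constant $\theta$, $\delta_1=C\delta$ and $M\lesssim\delta^{-2}R^D$. Both $M$ and the description length are $\lesssim\delta^{-\kappa'}$ for some $\kappa'(D,k,q,\alpha)$. \qed

\section{Error bound derivation}\label{app:error}

For a target function $f'$, write $\mathbf f'=(f'(g\cdot x_0))_{g\in V}$. We first show that the measurement noise of one copy obeys a Gaussian moment bound, after a small remainder is removed.

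\begin{lemma}\label{lem:noise}
Fix a family in $\cH$ and a point $x_0$. Then $y-\mathbf f=\xi+\xi'$, where $\|\xi'\|_2\le1$ with probability at least $1-n^{-p-2}$, and
\[
\E\,e^{\langle v,\xi\rangle}\le e^{C\|v\|_2^2\log n}\qquad\text{whenever }\|v\|_\infty\le1 .
\]
\end{lemma}

\begin{proof}
A random Pauli measurement is the isometry $\cV=3^{-1/2}\sum_z|z\rangle\langle\chi_z|$ from $\mathbb C^2$ to $\mathbb C^6$, followed by a measurement in the standard basis. Here $\chi_z$ runs over the six Pauli eigenvectors. Write $\cV_I=\bigotimes_{i\in I}\cV_i$ and put
\[
H^\sharp=\sum_I\cV_Ih_I\cV_I^\dagger+\lambda\sum_i(1-\cV_i\cV_i^\dagger),\qquad\lambda=\gamma+\sum_{I\ni0}J_I .
\]
This operator commutes with every $\cV_i\cV_i^\dagger$. On the sector where exactly the sites of $S$ lie outside the range of $\cV$, it acts as $\sum_{I\cap S=\emptyset}h_I+\lambda|S|\ge E_0+\gamma|S|$, where $E_0$ is the ground energy of $H(x_0)$. So $H^\sharp$ has the unique ground state $\varphi=\cV^{\otimes n}\psi(x_0)$ and gap at least $\gamma$. The measurement record has law $\pi(z)=|\varphi_z|^2$.

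For a real function $u$ of the record, the gap and the eigenvalue equation give
\[
\gamma\operatorname{Var}_\pi u\le\langle u\varphi|H^\sharp-E_0|u\varphi\rangle=-\frac12\sum_{z,z'}\bar\varphi_zH^\sharp_{zz'}\varphi_{z'}(u_z-u_{z'})^2\le\frac12\sum_{z,z'}|\varphi_z||H^\sharp_{zz'}||\varphi_{z'}|(u_z-u_{z'})^2 .
\]
Consider the stationary continuous-time chain $(z_t)$ on the support of $\pi$ with jump rates $|H^\sharp_{zz'}||\varphi_{z'}|/|\varphi_z|$. It is reversible, and the display says that its spectral gap is at least $\gamma$. Its symmetrized generator $\mathcal L$ is negative semidefinite and has off-diagonal entries $|H^\sharp_{zz'}|$.

The symmetric part of $e^u\mathcal Le^{-u}$ is $\mathcal L+\mathcal K$, where $\mathcal K_{zz'}=|H^\sharp_{zz'}|(\cosh(u_z-u_{z'})-1)$. Hence
\[
\E\,e^{u(z_0)-u(z_t)}=\langle\sqrt\pi,\ e^ue^{t\mathcal L}e^{-u}\sqrt\pi\rangle\le e^{t\|\mathcal K\|}.
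\]
Take $u=\langle v,y\rangle$. The term of $H^\sharp$ on $I$ has at most $6^k$ nonzero entries per row, each of modulus at most $CJ_I$. Across such an entry $u$ changes by at most $C\sum_{g:(\Omega+g)\cap I\ne\emptyset}|v_g|$, a sum of at most $kp$ terms. Since $\cosh s-1\le Cs^2$ for bounded $s$, the row sums of $\mathcal K$, and hence its norm, are at most $C\|v\|_2^2$.

Identify $z_0$ with the observed record, and set $\xi=\E[y(z_0)-y(z_t)\mid z_0]$ and $\xi'=\E[y(z_t)\mid z_0]-\mathbf f$. Jensen's inequality gives $\E e^{\langle v,\xi\rangle}\le e^{Ct\|v\|_2^2}$, and the gap of the chain gives $\E\|\xi'\|_2^2\le9^pne^{-2\gamma t}$. Take $t=C\log n$ and apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:error}]
Put $\mathsf h=\log|\cN|+(p+2)\log n$. By \eqref{eq:response}, the Jacobian of $x_0\mapsto\mathbf f'$ has entries bounded by $CJ_I\sum_{i\in I,\,j\in\Omega+g}F_{ij}$. Its absolute row and column sums are bounded, and so is its operator norm. Thus $x_0\mapsto\|\mathbf f'-\mathbf f\|_2$ is $C$-Lipschitz in the Euclidean norm. Its second moment is $n\|f'-f\|_{L^2}^2$.

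The uniform measure on a cube is the image of a standard Gaussian under a $1$-Lipschitz map. A $C$-Lipschitz function therefore deviates from its mean by more than $s$ with probability at most $2e^{-cs^2}$, and has bounded variance \cite{blm}. With probability at least $1-2n^{-p-2}$, it follows that
\begin{equation}\label{eq:design}
\big|\,\|\mathbf f'-\mathbf f\|_2-\sqrt n\,\|f'-f\|_{L^2}\big|\le C\sqrt{\mathsf h}\qquad\text{for all }f'\in\cN .
\end{equation}

By maximality, some $f^*\in\cN$ has $\|f^*-f\|_{L^2}\le\Delta$. Given $x_0$, apply Lemma~\ref{lem:noise} to $v=c(\mathbf f'-\mathbf f^*)/\log n$ with $c$ small. By Markov's inequality and a union bound, with probability at least $1-2n^{-p-2}$ we have $\|\xi'\|_2\le1$ and
\[
\langle\xi,\mathbf f'-\mathbf f^*\rangle\le\tfrac14\|\mathbf f'-\mathbf f^*\|_2^2+C\mathsf h\log n\qquad\text{for all }f'\in\cN .
\]
For exact labels this holds with $\xi=\xi'=0$, and uniqueness of the ground state is not needed. Let $\mathbf d=\hat{\mathbf f}-\mathbf f^*$. Since $\hat f$ minimizes the squared loss,
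\[
\|\mathbf d\|_2^2\le2\langle y-\mathbf f^*,\mathbf d\rangle\le\tfrac12\|\mathbf d\|_2^2+C\mathsf h\log n+2\big(1+\|\mathbf f-\mathbf f^*\|_2\big)\|\mathbf d\|_2 .
\]
Hence $\|\hat{\mathbf f}-\mathbf f\|_2\le C\|\mathbf f^*-\mathbf f\|_2+C\sqrt{\mathsf h\log n}$. Applying \eqref{eq:design} to $\hat f$ and $f^*$ completes the proof.
\end{proof}

\section{Lower bound derivation}\label{app:lower}

We prove Theorem~\ref{thm:lower} by Assouad's method \cite{tsybakov}. Let $\phi_1,\dots,\phi_m$ be orthogonal functions of $x$ with common squared norm $\eta\le1/(4nT)$. Let $\phi=\sum_a\theta_a\phi_a$ with independent uniform signs $\theta_a$, and suppose $|\phi|\le1$. Consider
\[
H(x)=-\frac\gamma2\sum_i\big(Z_i+\phi(i\cdot x)X_i\big).
\]
This family is equivariant, with a unique product ground state and gap at least $\gamma$. For $O=X_0$ the target is $f=\phi/\sqrt{1+\phi^2}$.

Flipping $\theta_a$ rotates the Bloch vector at $i$ by at most $2|\phi_a(i\cdot x_0)|$. The squared overlap of the two $T$-copy states is therefore at least $1-T\sum_i\phi_a(i\cdot x_0)^2$. Averaged over $x_0$, their trace distance is at most $\sqrt{nT\eta}\le1/2$. Any procedure thus guesses $\theta_a$ wrongly with probability at least $1/4$.

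Given $\hat f$, clip it to $[-2^{-1/2},2^{-1/2}]$ and invert $s\mapsto s/\sqrt{1+s^2}$. This gives $\hat\phi$ with $\|\hat\phi-\phi\|_{L^2}\le C\epsilon$. Guess $\theta_a$ to be the sign of $\langle\hat\phi,\phi_a\rangle$. By Bessel's inequality each wrong guess contributes at least $\eta$ to $\|\hat\phi-\phi\|_{L^2}^2$. Hence $\E\epsilon^2\ge cm\eta$ for some choice of the signs. We apply this twice.

For the first bound, let $b=\lceil(nT)^{1/(2+q)}\rceil$. Take $m=b^q$ disjoint translates of a smooth bump in the variable $x_{\{0\}}$, with width $2/b$ and height $c/b$. For small $c$ the family lies in $\cH$, since $J\ge\gamma$, and $\eta=c'b^{-2-q}\le1/(4nT)$. Then $m\eta\ge c(nT)^{-2/(2+q)}$.

For the second bound, let $R=\lceil(nT)^{1/(2\alpha)}\rceil$. Since $T\le n$ and $\alpha>D$, we have $R<L/2$ for large $n$. For $a\in\{1,\dots,R\}^D$ let $\phi_a$ be $cR^{-\alpha}$ times the first component of $x_{\{0,a\}}$, and assign the term containing $\phi_a(i\cdot x)X_i$ to the pair $\{i,i+a\}$. These pairs are distinct. For small $c$, the bound \eqref{eq:decay} holds and $|\phi|\le cR^{D-\alpha}\le1$, so the family lies in $\cH_{\rm pol}$. Here $\eta=c^2R^{-2\alpha}/3\le1/(4nT)$ and $m=R^D$, which gives $m\eta\ge c(nT)^{-1+D/(2\alpha)}$. \qed

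\twocolumngrid

\end{document}
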